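\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\se}{se}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}{\stackrel{P}{\rightarrow}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Regression of ranked responses when the noise is small\\ or the dimension is large}
\author{Claude}
\date{Autonomous unpublished manuscript}

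\begin{document}
\maketitle

\begin{abstract}
We study inference on the direction of $\beta_0\in\RR^p$ in the model $Y_i=F(x_i'\beta_0+\sigma\varepsilon_i)$, where $F$ is unknown and increasing, the covariates are Gaussian, and the $n$ responses are known only through their ranks. Our estimator is least squares with monotone scores fitted by a quadratic program. For every error distribution, a studentized version is asymptotically normal as soon as its residual degrees of freedom diverge, and we locate the threshold at which they do. This allows $p$ to be nearly $n$, or $\sigma$ to be nearly $n^{-2}$. With Gaussian errors, the estimated direction is asymptotically equivalent to that of least squares on the hidden linear responses whenever $n\sigma\to\infty$ and $\limsup p/n<1$. For $p=o(n)$ the condition $n\sigma\to\infty$ is also necessary, whichever regular rank-based estimator is used.
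\end{abstract}

\section{Introduction}

An ordering is sometimes the only record of an outcome. Judges rank entries without scoring them, and an assay may sort specimens more reliably than it measures them. If the hidden outcome is a monotone function of a linear model, the ordering still identifies the direction of the regression vector. \citet{dgra} asked how much is lost when this direction must be estimated from ranks. They regress the Gaussian quantiles of the ranks on the covariates. Their main theorem concerns the asymptotic normality of this regression with Gaussian covariates, Gaussian errors, a fixed dimension $p$ and a fixed noise level $\sigma$.

We keep the Gaussian covariates and remove the other three restrictions. To do so we let the data adjust the scores, subject to their order. There are three main results.
\begin{itemize}
\item A studentized contrast is close to standard normal whenever an observable count $\nu$, the residual degrees of freedom, is large. The error bound has a universal constant and needs no condition on the errors (Theorem~\ref{thm:clt}).
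\item The count $\nu$ diverges up to the threshold at which a linear index can reproduce the ranks exactly (Theorem~\ref{thm:threshold}). For fixed $\sigma$ this allows any $p$ with $(n-p)/\sqrt n\to\infty$. For small $\sigma$ and errors with three moments, the threshold is at $p$ of order $\min(n,n^2\sigma)$ (Theorem~\ref{thm:range}).
\item With Gaussian errors and $n\sigma\to\infty$, the estimator is equivalent to least squares on the raw linear responses, even for $p$ proportional to $n$. When $n\sigma$ is bounded, the ranks lose a fraction of the Fisher information that is bounded away from zero (Theorem~\ref{thm:eff}).
\end{itemize}
The last result answers the question of Donohue et al.\ in their model. To first order, ranking costs nothing until the noise is as small as the gaps between neighboring responses.

\subsection{Regression on fitted scores}

Let $2\le p\le n-2$ and write $\|b\|_\Sigma=(b'\Sigma b)^{1/2}$. We assume the following.
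\begin{itemize}
\item[(A1)] The $x_i$ are i.i.d.\ $\N_p(0,\Sigma)$, with $\Sigma$ nonsingular and unknown.
\item[(A2)] The $\varepsilon_i$ are i.i.d.\ and independent of the covariates.
\item[(A3)] $Y_i=F(x_i'\beta_0+\sigma\varepsilon_i)$, with $F$ strictly increasing, $\|\beta_0\|_\Sigma=1$ and $\sigma>0$.
\item[(A4)] The data are the $x_i$ and the ranks $R_i$ of the $Y_i$, $i=1,\dots,n$.
\end{itemize}
The normalization in (A3) makes $\sigma$ a noise-to-signal ratio. All ingredients may depend on $n$.

Let $X$ be the design matrix, $\bar X$ its column-centered version, and $P$ the orthogonal projection onto $\spn(\one,X)$. Put $a_i=\Phi^{-1}(R_i/(n+1))$ and
\[
\CC=\{v\in\RR^n: v_i\le v_j\text{ whenever }R_i<R_j\},\qquad
\VV=\{v\in\CC:\inn{\one}{v}=0,\ \inn{a}{v}=\|a\|^2\}.
\]
We have $\inn a\one=0$, and $\inn av>0$ for every nonconstant $v\in\CC$. So $\VV$ is a simplex whose $n-1$ vertices are step vectors. The estimator is
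\begin{equation}\label{eq:est}
\hat v\in\argmin_{v\in\VV}\|(I-P)v\|^2,\qquad \hat\beta=(\bar X'\bar X)^{-1}\bar X'\hat v .
\end{equation}
This convex program has no tuning parameter. Its feasible point $v=a$ gives Gaussian quantile regression with an intercept.

Let $e=(I-P)\hat v$ be the residual and $k$ the number of distinct entries of $\hat v$. Define $\nu=n-p-k+1$ if $e\ne0$, and $\nu=0$ otherwise. For a nonzero vector $\ell$ with $\ell'\beta_0=0$, put
\begin{equation}\label{eq:T}
T=\frac{\ell'\hat\beta}{\se(\ell)},\qquad
\se(\ell)=\frac{\|e\|}{\nu}\sqrt{(n-p)\,\ell'(\bar X'\bar X)^{-1}\ell},
\end{equation}
with $T=0$ if $\nu=0$. Inference on a direction reduces to such contrasts. For example, $\ell=(1,-r,0,\dots,0)'$ tests $\beta_{01}=r\beta_{02}$, and inverting the test gives a Fieller confidence set for the ratio.

Section~\ref{sec:back} reviews related work and Section~\ref{sec:theory} contains the theorems. The lemmas are proved in the appendix.

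\section{Background}\label{sec:back}

\subsection{Gaussian quantile regression}

With Gaussian covariates, least squares estimates a multiple of $\beta_0$ under any link \citep{liduan}. \citet{dgra} use the scores $a_i$, truncated at $\pm c_n$ with $c_n=(\frac12\log n)^{1/2}$. Their limit theorem is stated for the whole vector, and its component along $\beta_0$ needs correcting. Truncation shrinks the mean by a factor of about $1-2\Phi(-c_n)$, and $\sqrt n\,\Phi(-c_n)\to\infty$. The shrinkage does not affect the direction, and we do not use their theorem.

Gaussian scores become inefficient well before $\sigma$ reaches $1/n$. Let $z=X\beta_0$ and $y=z+\sigma\varepsilon$, with Gaussian errors, and regress on $(\one,X)$ any vector $v$ determined by $(z,\varepsilon)$. By rotational invariance, the fitted contrast is distributed as $\dist(v,\spn(\one,z))$ times an independent variable whose law does not involve $v$. For $v=y$ this distance is $O_P(\sigma\sqrt n)$. The sample correlation $r_n$ of $a$ and $y$ satisfies $n(1-r_n)\ip\infty$ \citep{dewet}, while the angle between the centered $y$ and $z$ is $O_P(\sigma)$. If $n\sigma^2$ is bounded, the distance therefore diverges for $v=a$ and stays bounded for $v=y$. Thus for $n^{-1}\ll\sigma\le n^{-1/2}$, Gaussian quantile regression has relative efficiency zero, whereas \eqref{eq:est} has relative efficiency one by Theorem~\ref{thm:eff}.

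\subsection{Rank correlation}

The maximum rank correlation estimator of \citet{han} and its Spearman-type relatives are asymptotically normal for fixed $p$ \citep{sherman,cavanagh}. \citet{fan} obtain normal approximations when $p$ grows as a small power of $n$, and \citet{shen} give a linearized estimator in closed form. These papers allow more general covariates than (A1). They do not treat vanishing noise, or normality with $p$ comparable to $n$.

\subsection{Rank likelihood and efficiency}

For a fixed transformation model, \citet{bickel} show that ranks retain the semiparametric information. \citet{hoffbasu} give a recent account and an extension to binary outcomes. For the related Gaussian copula model see \citet{klaassen} and \citet{hnw}. In these results the dimension and the signal strength do not vary with $n$. We know of no earlier identification of the noise level at which the efficiency of ranks ends.

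\subsection{Fitted monotone transformations}

Fitting a monotone transformation of the response together with a linear model is due to \citet{kruskal}; see also \citet{ace}. The usual normalization fixes a variance. The linear normalization in $\VV$ makes the problem convex. Counting the distinct fitted values as parameters follows \citet{meyer}.

\subsection{Stein's formula and conic geometry}

The form of \eqref{eq:T}, a residual norm divided by a trace, is known from high-dimensional $M$-estimation \citep{bsz,bellec22}. So is the use of the second order Stein formula \citep{bz} to analyze it. The closest result is that of \citet{bellec22} for single-index models. It keeps $p/n$ bounded away from zero, and its main theorems need a strongly convex penalty or a smooth, locally strongly convex loss. Our criterion is piecewise quadratic with flat directions, and $p$ and $\nu$ may both be far smaller than $n$. Lemma~\ref{lem:stein} handles this case. The threshold for an exact fit comes from a cone construction like the one \citet{candes} use for logistic regression, with tools from \citet{gordon} and \citet{almt}.

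\section{Asymptotic normality and efficiency}\label{sec:theory}

The estimator is equivariant under linear changes of the covariates, and $\Sigma^{1/2}\beta_0$ is orthogonal to $\Sigma^{-1/2}\ell$. In all lemmas and proofs we may therefore take $\Sigma=I$, with $\beta_0$ the first and $\ell$ the last coordinate vector. Table~\ref{tab} gives the resulting notation. The matrix $W$ has i.i.d.\ standard normal entries and is independent of $(z,\varepsilon)$, hence of $a$, $\CC$ and $\VV$. The letters $c,C$ denote positive constants that may change from line to line. ``With high probability'' means with probability tending to one.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
$X=(z,W)$, $\hat\beta=(\hat t,\hat h)$ & first column or coordinate, and the other $p-1$\\
$w$, $X_{-}$ & last column of $X$, and the other $p-1$\\
$\tilde w$ & residual of $w$ on $(\one,X_-)$, so that $\|\tilde w\|^2\sim\chi^2_{n-p}$\\
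$y=z+\sigma\varepsilon$ & hidden linear responses\\
$\LL$ & vectors that are constant on each level set of $\hat v$\\
$\mu=\|e\|^2/\|a\|^2$ & multiplier of the normalization\\
$\KK=\VV+\spn(\one,X_-)$ & a polyhedron independent of $w$\\
$e_0$ & point of $\KK$ nearest the origin (the residual without $w$)\\
$\Pi_A$, $\bar v$ & projection onto $A$; centered version of $v$\\
\hline
\end{tabular}
\caption{Notation for regression on fitted scores.}\label{tab}
\end{table}

\subsection{Asymptotic normality}

Problem \eqref{eq:est} finds the closest pair of points on the polyhedron $\KK$ and the line spanned by $w$. These points are $e+\hat\beta_pw$ and $\hat\beta_pw$. The first lemma gives $\nu$ a geometric meaning.

\begin{lem}\label{lem:kkt}
We have $\inn{e-\mu a}{v}\ge0$ for $v\in\CC$, and $\inn{e-\mu a}{v}=0$ for $v\in\LL$. Almost surely on $\{e\ne0\}$, the minimizer $\hat v$ is unique, $\nu\ge1$, and the smallest face of $\KK$ containing $e+\hat\beta_pw$ has codimension $\nu+1$ in $\RR^n$.
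\end{lem}

The second lemma applies to any polyhedron, and its constants do not depend on the polyhedron or on $n$.

\begin{lem}\label{lem:stein}
Let $K\subset\RR^n$ be a closed convex polyhedron whose point $f_0$ nearest the origin has norm one. Let $w\sim\N_n(0,I)$ and $S=\inn w{f_0}$. Let $(\hat x,\hat s)$ minimize $\|x-sw\|$ over $K\times\RR$, put $\hat f=\hat x-\hat sw$, and let $\hat m$ be the codimension of the smallest face containing $\hat x$. Then $\|\hat f-f_0\|^2\le\hat sS$, and for every $\delta>0$,
\[
\E\big[\{(\hat m-1)\hat s-S\}^2;\ \hat f\ne0,\ |\hat s|<\delta\big]\le3\delta,
\qquad
\E\big[(\hat m-1)|\hat s|;\ \hat f\ne0\big]\le1 .
\]
\end{lem}

\begin{thm}\label{thm:clt}
Assume (A1)--(A4). There is a standard normal variable $S$ such that, for a universal constant $C$ and every $L\ge1$,
\[
\p\big[\nu\ge L,\ |T-S|>CL^{-1/4}\big]\le CL^{-1/4}.
\]
Consequently $\sup_x|\p[T\le x]-\Phi(x)|\le\p[\nu<L]+2CL^{-1/4}$, and $T\Rightarrow\N(0,1)$ whenever $\nu\ip\infty$.
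\end{thm}

\begin{proof}
Condition on $X_-$ and $\varepsilon$. If $e_0=0$ then $\nu=0$, and we take $S=w_1$. Otherwise apply Lemma~\ref{lem:stein} to $K=\KK/\|e_0\|$, so that $S=\inn w{e_0}/\|e_0\|$. On $\{e\neq0\}$, Lemma~\ref{lem:kkt} gives $\hat m-1=\nu$, and
\[
\hat s=\frac{\hat\beta_p}{\|e_0\|},\qquad
T=\nu\hat s\cdot\frac{\|e_0\|}{\|e\|}\cdot\frac{\|\tilde w\|}{\sqrt{n-p}} .
\]
We may assume $8\le L\le n-p$. Take $\delta=L^{-3/4}$. By Markov's inequality, the four bounds
\[
|\hat s|<L^{-3/4},\qquad |\nu\hat s-S|\le L^{-1/4},\qquad |S|\le L^{1/12},\qquad
\Big|\frac{\|\tilde w\|}{\sqrt{n-p}}-1\Big|\le L^{-1/3}
\]
hold on $\{\nu\ge L\}$ outside an event of probability $CL^{-1/4}$. The first two use the expectations in Lemma~\ref{lem:stein}, the third uses $\E|S|^3<\infty$, and the fourth uses the variance of $\chi^2_{n-p}$. When they hold, $\|e-e_0\|/\|e_0\|\le(\hat sS)^{1/2}\le L^{-1/3}$. Hence $|T-S|\le L^{-1/4}+CL^{1/12-1/3}\le CL^{-1/4}$.
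\end{proof}

The proof also shows that, when $\nu\ip\infty$,
\begin{equation}\label{eq:lin}
\nu\hat\beta_p=\inn w{e_0}+o_P(\|e_0\|),\qquad \|e-e_0\|=o_P(\|e_0\|).
\end{equation}

\subsection{Residual degrees of freedom}

We now determine when $\nu$ diverges. With $g\sim\N_n(0,I)$ independent of the data, define
\[
d=\E\big[\dist(g,\CC+\spn(z))^2\,\big|\,z,\varepsilon\big],\qquad \gamma=\sqrt d-\sqrt p .
\]
The law of $d$ depends on $n$, $\sigma$ and the error distribution, but not on $p$.

\begin{lem}\label{lem:gordon}
Condition on $(z,\varepsilon)$. If $\gamma\ge4$, then with probability at least $1-\exp(-\gamma^2/32)$ we have $e\ne0$ and $\|\hat h\|\le2\|e\|/\gamma$. If $\gamma\le-4$, then $e=0$ with probability at least $1-\exp(-\gamma^2/8)$.
\end{lem}

\begin{thm}\label{thm:threshold}
Assume (A1)--(A4). If $\gamma\ip\infty$, then $\nu\ip\infty$ and $T\Rightarrow\N(0,1)$. If $\gamma\ip-\infty$, then $\p[e=0]\to1$.
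\end{thm}

\begin{proof}
Let $\gamma\ip\infty$. With high probability $e\neq0$ and $|\hat s|\le\|\hat h\|/\|e\|\le2/\gamma$, so $\hat s\ip0$. Lemma~\ref{lem:stein}, with $\delta$ arbitrarily small, gives $\nu\hat s-S\ip0$. Since $S$ is standard normal, $\nu\ip\infty$, and Theorem~\ref{thm:clt} applies. The second claim follows directly from Lemma~\ref{lem:gordon}.
\end{proof}

To turn this into conditions on $p$ and $\sigma$, we add one assumption for the rest of the section.
\begin{itemize}
\item[(A5)] The law of $\varepsilon_1$ is nondegenerate and does not depend on $n$, and $\sigma\le\bar\sigma<\infty$.
\end{itemize}
Constants may now depend on this law and on $\bar\sigma$. The effective sample size will be
\[
N=\min(n,\ n^2\sigma).
\]
Call $(i,j)$ a \emph{neighboring pair} if $R_j=R_i+1$, and write $\Delta v=v_j-v_i$ for the increment of a vector on that pair.

\begin{lem}\label{lem:pairs}
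There are constants $c_1>0$ and $0<\eta\le1/\bar\sigma$ with the following property. If $N\to\infty$, then with high probability there are at least $c_1N$ disjoint neighboring pairs with $\Delta z\ge\eta\sigma$, and at least $c_1N$ with $\Delta z\le-\eta\sigma$. On this event $\dist(\pm z,\CC)^2\ge c_1\eta^2\sigma^2N/2$.
\end{lem}

\begin{lem}\label{lem:d}
\emph{(a)} If $\inf_n\sigma>0$, then $n-d=O_P(\log n)$.
\emph{(b)} If $\E\varepsilon_1^2<\infty$ and $n\sigma\to\infty$, then $n-d=o_P(n)$.
\emph{(c)} If $\E|\varepsilon_1|^3<\infty$ or $\inf_n\sigma>0$, then $d=O_P(N)$ and $\dist(z,\CC)^2=O_P(\sigma^2N)$.
\end{lem}

\begin{lem}\label{lem:signal}
Let $H$ be the distribution function of $y_1$ and $u_i=\Phi^{-1}(H(y_i))$. Then $\|a-u\|=o_P(\sqrt n)$ and $\|a\|^2/n\to1$. With high probability,
\[
\inn az\ge cn,\qquad \inn a{X\hat\beta}\ge cn,\qquad \|\hat\beta\|\ge c,\qquad \|e\|\le C\dist(z,\CC).
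\]
\end{lem}

\begin{lem}\label{lem:nu}
Suppose $\E|\varepsilon_1|^3<\infty$ or $\inf_n\sigma>0$. There is $c_0>0$ such that, if $N\to\infty$ and $p\le c_0N$, then $\nu\ge c_0N$ with high probability.
\end{lem}

\begin{thm}\label{thm:range}
Assume (A1)--(A5). Then $\nu\ip\infty$ and $T\Rightarrow\N(0,1)$ in each of the following cases:
\begin{itemize}
\item[(a)] $\inf_n\sigma>0$ and $(n-p)/\sqrt n\to\infty$;
\item[(b)] $\E\varepsilon_1^2<\infty$, $n\sigma\to\infty$ and $\limsup p/n<1$;
\item[(c)] $N\to\infty$, $p\le c_0N$, and either $\E|\varepsilon_1|^3<\infty$ or $\inf_n\sigma>0$.
\end{itemize}
In case (c), $\se(\ell)/\|\hat\beta\|_\Sigma=O_P\big(\sigma\sqrt{\ell'\Sigma^{-1}\ell/N}\big)$. If in addition $\sigma^2p/N\to0$, the direction is consistent, with
\[
\big\|\hat\beta/\|\hat\beta\|_\Sigma-\beta_0\big\|_\Sigma=O_P\big(\sigma\sqrt{p/N}\big).
\]
In contrast, if $\E|\varepsilon_1|^3<\infty$, $p\to\infty$ and $p/N\to\infty$, then $\p[e=0]\to1$.
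\end{thm}

\begin{proof}
When $d\ge p$ we have $\gamma\ge(d-p)/(2\sqrt n)$. So (a) and (b) follow from Lemma~\ref{lem:d} and Theorem~\ref{thm:threshold}. The final claim follows in the same way, since there $d=o_P(p)$. Case (c) follows from Lemma~\ref{lem:nu} and Theorem~\ref{thm:clt}.

In case (c), Lemmas~\ref{lem:d}--\ref{lem:nu} give $\|e\|/\nu=O_P(\sigma/\sqrt N)$ and $\|\hat\beta\|\ge c$ with high probability. This bounds the standard error and gives $\hat\beta_p=O_P(\sigma/\sqrt N)$. Rotating the columns of $W$ shows that, on $\{e\ne0\}$, $\hat h$ is distributed as its norm times an independent uniform unit vector. A coordinate of that unit vector, multiplied by $\sqrt p$, is bounded away from zero in probability. Hence $\|\hat h\|=O_P(\sigma\sqrt{p/N})$. If this is $o_P(1)$, then $cn\le\inn a{X\hat\beta}=\hat t\inn az+o_P(n)$. So $\hat t\ge c$ with high probability, and the bound on the direction follows.
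\end{proof}

\subsection{Efficiency}

In this subsection the errors are standard normal. Put $\sigma_*=(1+\sigma^2)^{-1/2}$, so that the vector $u$ of Lemma~\ref{lem:signal} is $\sigma_*y$. Let $\tilde\beta=(\bar X'\bar X)^{-1}\bar X'y$ be the least squares estimator available to someone who sees the $Y_i$ and knows $F$. The next lemma shows that the fitted scores recover its residuals, at a negligible cost in degrees of freedom.

\begin{lem}\label{lem:resid}
If $n\sigma\to\infty$ and $\limsup p/n<1$, then $\|e-(I-P)u\|=o_P(\sigma\sqrt n)$ and $k=o_P(n)$.
\end{lem}

For the converse we use the submodel in which $\Sigma=I$, $\sigma$ is known, and $\beta_0=(\cos\theta,\sin\theta,0,\dots,0)'$. The raw data $(X,y)$ have Fisher information $n/\sigma^2$ for $\theta$. Call $\hat\theta$ \emph{regular with variance $V_n$} if, for every fixed $t$, we have $(\hat\theta-\theta_n)/\sqrt{V_n}\Rightarrow\N(0,1)$ under $\theta_n=t\sqrt{V_n}$.

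\begin{lem}\label{lem:info}
The Fisher information $I_n$ for $\theta$ in the covariates and ranks does not depend on $\theta$, and
\[
\frac{\sigma^2I_n}{n}\le1-\E\Big[\varepsilon_1^2\big(1-\sqrt{2/\pi}\,\sigma|\varepsilon_1|\big)_+^{n-1}\Big]\le\min\Big(1,\frac{4n\sigma}{\pi}\Big).
\]
\end{lem}

\begin{thm}\label{thm:eff}
Assume (A1)--(A5) with standard normal errors.
\begin{itemize}
\item[(a)] If $n\sigma\to\infty$ and $\limsup p/n<1$, then
\[
\ell'\hat\beta-\sigma_*\ell'\tilde\beta=o_P\Big(\sigma\sqrt{\ell'\Sigma^{-1}\ell/n}\Big),\qquad
\frac{\sqrt{n-p}\ \ell'\hat\beta}{\sigma_*\sigma\sqrt{\ell'\Sigma^{-1}\ell}}\Rightarrow\N(0,1),
\]
and $\big\|\hat\beta/\|\hat\beta\|_\Sigma-\tilde\beta/\|\tilde\beta\|_\Sigma\big\|_\Sigma=o_P(\sigma\sqrt{p/n})$.
\item[(b)] If an estimator based on covariates and ranks is regular with variance $V_n$, then $\liminf NV_n/\sigma^2\ge\pi/4$. If $n\sigma$ is bounded, then also $\liminf nV_n/\sigma^2>1$.
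\item[(c)] For $p=o(n)$, an estimator based on covariates and ranks that is regular with the raw-data variance $\sigma^2/n$ exists if and only if $n\sigma\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Write $\beta^*=(t^*,h^*)=\sigma_*\tilde\beta$ and $e^*=(I-P)u$. Let $e_0^*$ be the residual of $u$ on $(\one,X_-)$. Then
\[
\|e_0^*\|^2\sim\sigma_*^2\sigma^2\chi^2_{n-p},\qquad
\beta_p^*=\frac{\inn w{e_0^*}}{\|\tilde w\|^2},\qquad
\|e^*-e_0^*\|=\frac{|\inn w{e_0^*}|}{\|\tilde w\|}=O_P(\sigma).
\]
Lemma~\ref{lem:resid} and \eqref{eq:lin} give $\nu/(n-p)\ip1$ and $\|e_0-e_0^*\|=o_P(\sigma\sqrt n)$. The pair $(e_0,e_0^*)$ is independent of $w$, so $\inn w{e_0-e_0^*}=o_P(\sigma\sqrt n)$. By \eqref{eq:lin} again, $\hat\beta_p-\beta_p^*=o_P(\sigma/\sqrt n)$. The normal limit follows from that of $\beta_p^*$.

The vector $\hat h-h^*$ is rotationally invariant on $\{e\neq0\}$. As in the preceding proof, its norm is therefore $o_P(\sigma\sqrt{p/n})$. Thus $\hat v-\bar u=(\hat t-t^*)\bar z+o_P(\sqrt n)$ in norm. Taking the inner product with $a$ and using Lemma~\ref{lem:signal} gives $\hat t-t^*\ip0$. Since $t^*-\sigma_*\ip0$ and $\|h^*\|=O_P(\sigma\sqrt{p/n})$, we obtain $\|\hat h/\hat t-h^*/t^*\|=o_P(\sigma\sqrt{p/n})$. The map $h\mapsto(1,h)/\|(1,h)\|$ is $1$-Lipschitz, which proves the last claim.

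(b) The likelihoods $q_\theta$ of the covariates and ranks satisfy $\|\sqrt{q_\theta}-\sqrt{q_0}\|_2^2\le\theta^2I_n/4$, by integrating the derivative of $\sqrt{q_\theta}$. Hellinger distance does not increase on passing to the statistic $\hat\theta/\sqrt{V_n}$, and it is lower semicontinuous under weak convergence. Comparing the limits $\N(0,1)$ and $\N(t,1)$ gives
\[
2\{1-\exp(-t^2/8)\}\le\tfrac14t^2\liminf V_nI_n .
\]
Letting $t\to0$ yields $\liminf V_nI_n\ge1$. Now apply Lemma~\ref{lem:info}. If $n\sigma\le B$, Fatou's lemma shows that the expectation there has lower limit at least $\E[\varepsilon_1^2\exp(-B\sqrt{2/\pi}\,|\varepsilon_1|)]>0$.

(c) If $n\sigma\to\infty$, take the polar angle of $(\hat\beta_1,\hat\beta_2)$. It has the required limit at $\theta=0$ by (a), and it is regular by rotational equivariance. Otherwise apply (b) along a subsequence on which $n\sigma$ is bounded.
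\end{proof}

Part (b) also shows that the order $\sigma/\sqrt N$ of the standard error in Theorem~\ref{thm:range} cannot be improved. With $p$, $\sigma$, $\Sigma$ and $\beta_0$ fixed, as in \citet{dgra}, part (a) gives
\[
\sqrt n\,\big(\hat\beta/\|\hat\beta\|_\Sigma-\beta_0\big)\Rightarrow\N_p\big(0,\sigma^2(\Sigma^{-1}-\beta_0\beta_0')\big).
\]

\section{Discussion}

The single statistic \eqref{eq:T} serves across all the regimes considered here. It needs no knowledge of $\sigma$, $\Sigma$ or the error distribution, and no resampling. With Gaussian errors and $\sigma\gg1/n$, it has the precision of least squares on the raw data. Below that level the ranks are worth about $n^2\sigma$ raw observations, which is the order of the number of pairs whose order the noise reverses. Once $p$ is much larger than this number, the fit is exact and no residual remains for studentizing.

The results have limits. Gaussian covariates are essential to the proofs, and for general designs \eqref{eq:est} need not be consistent. When $n\sigma$ is bounded we obtain the optimal order of the variance but not the optimal constant. When $p$ is proportional to $n$ we match raw least squares, without claiming that it is optimal there. We make no efficiency claim for non-Gaussian errors. Finally, the exponent $1/4$ in Theorem~\ref{thm:clt} has not been optimized, and we have not studied small samples numerically.

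\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:kkt}}
\begin{proof}
Optimality gives $\inn e{v-\hat v}\ge0$ on $\VV$, and $\inn e{\hat v}=\|e\|^2=\mu\inn a{\hat v}$. So $\inn{e-\mu a}v\ge0$ on $\VV$, with equality at $\hat v$. Every element of $\CC$ is a constant plus a nonnegative multiple of an element of $\VV$, so the inequality extends to $\CC$. For $v\in\LL$ and small $\delta$ we have $\hat v\pm\delta v\in\CC$, which gives equality on $\LL$.

Given $(z,\varepsilon)$, there are finitely many possible spaces $\LL$. Almost surely $z\notin\LL\cap a^\perp$ for each of them, because $z$ has distinct entries and $\inn az\ne0$. As $W$ is Gaussian, each space $(\LL\cap a^\perp)+\spn(X)$ almost surely has dimension $\min(n,\dim\LL-1+p)$. For the realized $\LL$, the residual $e$ is orthogonal to this space. If $e\ne0$, the sum is therefore direct and has codimension $\nu\ge1$.

All minimizers share the residual $e$, so two of them differ by an element of $\spn(\one,X)$. The difference also lies in the space $\LL\cap a^\perp$ of their midpoint, which is again a minimizer. By directness the difference is constant. It is centered, so it is zero.

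Put $\hat x=e+\hat\beta_pw$. The direction space of the smallest face containing $\hat x$ consists of those $x$ with $\hat x\pm\delta x\in\KK$ for some $\delta>0$. It contains $(\LL\cap a^\perp)+\spn(X_-)$. Conversely, suppose $\hat x\pm\delta x\in v_\pm+\spn(\one,X_-)$ with $v_\pm\in\VV$. Then $(v_++v_-)/2$ has residual $e$, so it equals $\hat v$. This forces $v_\pm\in\LL$, and so $v_+-v_-\in\LL\cap a^\perp$. The two spaces are thus equal, and their dimension is $(k-1)+(p-1)=n-\nu-1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stein}}

We use Theorem 2.1 of \citet{bz}. If $f:\RR^n\to\RR^n$ is weakly differentiable, and $f$ and its Jacobian $J$ are square integrable under the law of $w$, then
\begin{equation}\label{eq:sos}
\E(\inn wf-\tr J)^2=\E\|f\|^2+\E\tr(J^2).
\end{equation}

\begin{proof}
Let $r(x)=\Pi_Kx-x$, the negative gradient of $\frac12\dist(x,K)^2$. Firm nonexpansiveness of $I-\Pi_K$ gives
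\begin{equation}\label{eq:firm}
\|r(sw)-f_0\|^2\le sS-s\inn w{r(sw)} .
\end{equation}
As $\hat f=r(\hat sw)$ is orthogonal to $w$, the first claim follows.

For a face $G$ of codimension $m$, let $M$ be the projection onto the orthogonal complement of its direction space. Let $x_G$ be the common value of $Mx$ on $G$. If $\Pi_Kx$ lies in the relative interior of $G$, then $r(x)=x_G-Mx$, and we call $G$ the face of $x$. The face of $x$ is locally constant outside a finite union of affine hyperplanes.

\emph{Step 1: the minimizer avoids these hyperplanes.} Almost surely $Mw\ne0$ for all faces with $m\ge1$. Suppose $\hat f\ne0$, and let $G$ be the face of $\hat sw$. The range of $M$ contains the nonzero orthogonal vectors $\hat f$ and $Mw$, so $m\ge2$. Also $\hat s=\inn w{x_G}/\|Mw\|^2$, and $x_G\ne0$ because $\hat f\neq0$.

The rational map $w\mapsto\inn w{x_G}w/\|Mw\|^2$ fixes every point of the set $\{x:\|Mx\|^2=\inn x{x_G}\ne0\}$. This set is the product of $\ker M$ and a punctured sphere of dimension $m-1\ge1$, so it lies in no hyperplane. The preimage of a hyperplane is therefore contained in the zero set of a nonzero polynomial, and is null. Hence, almost surely on $\{\hat f\ne0\}$, the face of $sw$ is constant for $s$ near $\hat s$. The criterion is strictly convex there, so $\hat s$ is unique.

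\emph{Step 2: a regularized problem.} For $\lambda>0$, let $s=s(w)$ minimize $\dist(sw,K)^2+\lambda s^2$ over $|s|\le\delta$, and put $f=r(sw)$. Then $\|f\|\le1$, $s$ has the sign of $S$, and $s\inn wf\ge0$. If $|s|<\delta$, then $\inn wf=\lambda s$. By strong convexity, $s$ is locally Lipschitz in $w$, with gradient of norm at most $(1+2\delta\|w\|)/\lambda$. So $f$ is locally Lipschitz with a polynomially bounded Jacobian $J$.

Locally Lipschitz maps that agree on a measurable set have equal derivatives almost everywhere on it. We may therefore compute $J$ separately for each face $G$ of $sw$. Where $s=\pm\delta$ we have $J=-sM$, so $\tr J=-sm$ and $\tr(J^2)=s^2m$. Where $|s|<\delta$ we have
\[
s=\frac{\inn w{x_G}}{\|Mw\|^2+\lambda},\qquad
\nabla s=\frac{x_G-2sMw}{\|Mw\|^2+\lambda},\qquad J=-sM-Mw(\nabla s)' .
\]
Here $m\ge1$, since $m=0$ would give $s=0$ and $f_0=f=0$. Put $\kappa=2\lambda/(\|Mw\|^2+\lambda)\in(0,2]$. Then $\inn{Mw}{\nabla s}=s(\kappa-1)$, and so
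\[
\tr J=-s(m-1+\kappa),\qquad \tr(J^2)=s^2(m-1+\kappa^2).
\]
Let $A=\inn wf-\tr J$. In both cases,
\begin{equation}\label{eq:trace}
0\le\tr(J^2)\le-2s\tr J\le2sA\le2\delta|A| .
\end{equation}

\emph{Step 3: two integrations by parts.} By \eqref{eq:trace}, $AS\ge0$ almost surely. Let $\psi(x)=\tanh(jx)$. Stein's formula and $\inn f{f_0}\le1$ give
\[
\E A\psi(S)=\E\psi'(S)\inn f{f_0}\le\E\psi'(S)=\E S\psi(S)\le1 .
\]
Letting $j\to\infty$ shows that $\E|A|\le1$. Now apply \eqref{eq:sos} to $f-f_0$, and use \eqref{eq:firm} and \eqref{eq:trace}:
\[
\E(A-S)^2=\E\|f-f_0\|^2+\E\tr(J^2)\le\delta\E|S|+2\delta\E|A|\le3\delta .
\]

\emph{Step 4: removing the regularization.} Let $\lambda\to0$ along a sequence. On $\{\hat f\ne0,|\hat s|<\delta\}$, Step 1 shows that almost surely $s\to\hat s$ and the face is eventually that of $\hat sw$. Hence $A=s(\lambda+m-1+\kappa)\to(\hat m-1)\hat s$. Fatou's lemma gives both expectation bounds on this event. In the second we then let $\delta\to\infty$.
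\end{proof}

\subsection{Proof of Lemma~\ref{lem:gordon}}

For a nonempty closed set $A$ of unit vectors, let $\omega(A)=\E\max_{x\in A}\inn gx$. The inequality of \citet{gordon} gives, for two such sets and a standard Gaussian matrix $W$,
\[
\E\min_{h\in B}\max_{x\in A}x'Wh\ge\omega(A)-\omega(B).
\]
The min-max is $1$-Lipschitz in $W$, so it falls $t$ or more below its mean with probability at most $\exp(-t^2/2)$. If $A$ is the set of unit vectors in a closed convex cone $D$, then $\omega(A)^2\le\E\|\Pi_Dg\|^2\le\omega(A)^2+1$ \citep[Proposition 10.2]{almt}.

\begin{proof}
Let $D$ be the polar of $\CC+\spn(z)$, so that $d=\E\|\Pi_Dg\|^2$. Let $A$ be its set of unit vectors, and $B$ the unit sphere of $\RR^{p-1}$. Then $\sqrt{p-2}\le\omega(B)\le\sqrt p$.

Suppose $\gamma\ge4$. With probability at least $1-\exp(-\gamma^2/32)$,
\[
\min_{h\in B}\dist(Wh,\CC+\spn(z))\ge\min_{h\in B}\max_{x\in A}x'Wh\ge\gamma-1-\gamma/4\ge\gamma/2 .
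\]
Since $W\hat h+e\in\CC+\spn(z)$, we get $\|\hat h\|\le2\|e\|/\gamma$. If $e$ were zero, then $\hat h=0$ and $\hat v=\hat t\bar z$. One of $\pm z$ would then be interior to $\CC$, which gives $d=0$ and contradicts $\gamma\ge4$.

Suppose $\gamma\le-4$. If $e\ne0$, Lemma~\ref{lem:kkt} shows that $-e/\|e\|\in A$. Also $W'e=0$, so $\min_{x\in A}\|W'x\|=0$. By Gordon's inequality for $W'$, this minimum has mean at least $\sqrt{p-2}-\sqrt d\ge|\gamma|/2$. Concentration completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pairs}}
\begin{proof}
Choose $\eta\le1/\bar\sigma$ and two bounded intervals at distance at least $2\eta$, each having positive probability under the law of $\varepsilon_1$. The density $\E\phi(\cdot-\sigma\varepsilon_1)$ of $y_1$ lies between $c$ and $1$ on $[-1,1]$. Given $y$, the errors are independent, and the law of $\varepsilon_i$ is its original law reweighted in proportion to $\phi(y_i-\sigma\varepsilon_i)$. So if $|y_i|\le1$, each of the two intervals has conditional probability at least $c$.

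Take $\lfloor2/\delta\rfloor$ disjoint cells of length $\delta=\min(\eta\sigma,1/n)$ in $[-1,1]$. Each contains at least two of the $y_i$ with probability at least $c(n\delta)^2$. These events are negatively correlated, because multinomial counts are negatively associated. By Chebyshev's inequality, at least $cn^2\delta\ge cN$ of them occur with high probability.

Each such cell supplies a neighboring pair with $0<\Delta y\le\eta\sigma$, and $\Delta z=\Delta y-\sigma\Delta\varepsilon$. Given $y$, each of the events $\Delta\varepsilon\ge2\eta$ and $\Delta\varepsilon\le-2\eta$ has probability at least $c$, independently across these pairs. The law of large numbers gives the two counts. Finally, each disjoint pair on which a vector decreases by at least $\eta\sigma$ contributes at least $\eta^2\sigma^2/2$ to its squared distance from $\CC$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:d}}
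\begin{proof}
We use a piecewise constant approximation, as in risk bounds for isotonic regression \citep{bellec18}. Write $\E_g$ for expectation over $g$ alone. Let $y^\circ\in\CC$ have $j$ distinct entries. Let $\TT$ be the cone of vectors that respect the ranks within each level set of $y^\circ$. It contains $\CC+\spn(y^\circ)$ and is a product of $j$ monotone cones. The expected squared norm of a standard Gaussian vector projected onto the monotone cone of $\RR^m$ is $\sum_{i\le m}1/i$ \citep{almt}. By concavity of the logarithm,
\begin{equation}\label{eq:cone}
\E_g\|\Pi_\TT g\|^2\le j\{1+\log(n/j)\}.
\end{equation}
Put $B=\|z-y^\circ\|/\min_\pm\dist(\pm z,\CC)$. Suppose $x=v+tz$ with $v\in\CC$ and $\|x\|\le1$. Then $\dist(-tz,\CC)\le1$, so $\|t(z-y^\circ)\|\le B$. The remaining part $v+ty^\circ$ of $x$ lies in $\TT$ and has norm at most $1+B$. Maximizing $\inn gx$ over such $x$ gives
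\[
n-d=\E_g\|\Pi_{\CC+\spn(z)}g\|^2\le2(1+B)^2\big(\E_g\|\Pi_\TT g\|^2+1\big).
\]

(a) Take $y^\circ=0$. Then $j=1$, and $B=O_P(1)$ by Lemma~\ref{lem:pairs}.

(b) Take $y_i^\circ=\sigma\lfloor y_i/\sigma\rfloor$. Then $\|z-y^\circ\|\le\sigma\|\varepsilon\|+\sigma\sqrt n$, so again $B=O_P(1)$. Moreover
\[
j\le2\sqrt{n\sigma}/\sigma+2+\#\{i:|y_i|>\sqrt{n\sigma}\}=o_P(n),
\]
so the right side of \eqref{eq:cone} is $o_P(n)$.

(c) If $\inf_n\sigma>0$, use $d\le n$ and $\dist(z,\CC)\le\|z\|$. Suppose instead that $\E|\varepsilon_1|^3<\infty$. For $b\in\{0,1\}$, put $x=z+b\sigma g$ and $v_i=\max\{x_j:y_j\le y_i\}$. Then $v\in\CC$, so
\[
\dist(x,\CC)^2\le\sum_{i\ne j}(x_j-x_i)_+^2\,1\{y_j\le y_i\}.
\]
A summand vanishes unless $0<x_j-x_i\le\sigma\{\varepsilon_i-\varepsilon_j+b(g_j-g_i)\}$. Given $(\varepsilon,g)$, the density of $x_j-x_i$ is at most one. Hence $\E\dist(x,\CC)^2\le Cn^2\sigma^3$. For $b=0$, combine this with $\dist(z,\CC)\le\sigma\|\varepsilon\|$. For $b=1$, combine it with $d\le n$ and $d\le\sigma^{-2}\E_g\dist(z+\sigma g,\CC)^2$.
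\end{proof}

\subsection{Proof of Lemma~\ref{lem:signal}}
\begin{proof}
The $u_i$ are i.i.d.\ standard normal and are ordered like the $a_i$. So $\|a-u\|/\sqrt n$ is the quadratic Wasserstein distance between the two empirical distributions. Both converge to $\N(0,1)$ weakly and in second moment, which gives the first two claims.

Given $\varepsilon_1$, the variable $u_1$ is strictly increasing in $z_1$, so $\E z_1u_1>0$. This expectation is continuous in $\sigma\in[0,\bar\sigma]$, since the integrand is continuous in $\sigma$ and $\E(z_1u_1)^2\le3$. It is therefore bounded away from zero. Chebyshev's inequality now gives $\inn az\ge cn$ with high probability.

The rest holds on this event together with $\|X\|_{\rm op}\le3\sqrt n$, which also has high probability. We have $\|Pa\|\ge\inn az/\|z\|\ge c\|a\|$. As $a\in\VV$, it follows that $\|e\|\le\|(I-P)a\|\le(1-c)\|a\|$. Hence $\inn a{X\hat\beta}=\|a\|^2-\inn ae\ge cn$, and so $\|\hat\beta\|\ge c$.

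Finally let $v=\Pi_\CC z$. Since $a\in\CC$, we have $\inn av\ge\inn az$. The vector $\|a\|^2\bar v/\inn av$ lies in $\VV$, and its residual has norm at most $C\|v-z\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nu}}
\begin{proof}
Condition on $(z,\varepsilon)$, and take the two lists of $D=\lceil c_1N\rceil$ pairs from Lemma~\ref{lem:pairs}. Within a list, the row increments of $W$ are i.i.d.\ $\N_{p-1}(0,2I)$. For fixed $h\neq0$, the event $\Delta(Wh)\le-\|h\|$ has probability $\Phi(-1/\sqrt2)>0.23$.

Half-spaces in $\RR^{p-1}$ have VC dimension $p$. Their empirical frequencies are therefore uniformly within $C\sqrt{p/D}+o_P(1)$ of their probabilities, by \citet[Theorem 8.3.23]{vershynin} and the bounded differences inequality. If $c_0$ is small, then with high probability, for all $h$ at once, each list has at least $D/5$ pairs with $\Delta(Wh)\le-\|h\|$. Choose the list on which $\hat t\Delta z\le-\eta\sigma|\hat t|$. On at least $D/5$ of its pairs,
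\begin{equation}\label{eq:desc}
\Delta(X\hat\beta)\le-\eta\sigma|\hat t|-\|\hat h\|\le-\eta\sigma\|\hat\beta\|\le-c\sigma,
\end{equation}
where we used Lemma~\ref{lem:signal}. In particular $X\hat\beta\notin\CC$, so $e\ne0$.

Let $(i,j)$ be a neighboring pair with $\Delta\hat v>0$. The indicator of the ranks at least $R_j$ lies in $\LL$. The indicators of the ranks at least $R_i$, and of the ranks above $R_j$, lie in $\CC$. Lemma~\ref{lem:kkt} then gives $(e-\mu a)_i\ge0\ge(e-\mu a)_j$, and so
\[
\Delta(X\hat\beta)=\Delta\hat v-\Delta e>-\mu\Delta a .
\]
If this pair also satisfies \eqref{eq:desc}, then $\mu\Delta a>c\sigma$. The increments of $a$ sum to $O(\sqrt{\log n})$, and $\mu=O_P(\sigma^2N/n)$ by Lemmas~\ref{lem:d} and~\ref{lem:signal}. The number of such pairs is thus $O_P(\sigma N\sqrt{\log n}/n)=o_P(N)$.

Exactly $n-k$ neighboring pairs have $\Delta\hat v=0$. Hence $n-k\ge D/6$ with high probability, and $\nu\ge D/6-p\ge c_0N$ if $c_0\le c_1/12$.
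\end{proof}

\subsection{Proof of Lemma~\ref{lem:resid}}
\begin{proof}
Order symbols for vectors refer to the Euclidean norm. Let $e^*=(I-P)u$, so that $\|e^*\|^2\sim\sigma_*^2\sigma^2\chi^2_{n-p-1}$. Put $\lambda=\|a\|^2/\inn au$ and $q=\lambda\bar u-\hat v$. Then $\lambda\ip1$, $\lambda\bar u\in\VV$ and $\inn aq=0$.

\emph{Step 1: a first bound on $q$.} Feasibility of $\lambda\bar u$ gives $\|e\|\le\lambda\|e^*\|=O_P(\sigma\sqrt n)$. By Lemma~\ref{lem:d}(b), $\gamma\ge c\sqrt n$ with high probability, so Lemma~\ref{lem:gordon} gives $\|\hat h\|=O_P(\sigma)$. Therefore
\[
q=(\lambda\sigma_*-\hat t)\bar z+O_P(\sigma\sqrt n).
\]
Taking the inner product with $a$ and using $\inn az\ge cn$ gives $\lambda\sigma_*-\hat t=O_P(\sigma)$. So $q=O_P(\sigma\sqrt n)$.

\emph{Step 2: the raw residual given $u$.} Write $e^*=\alpha\bar u+\zeta$ with $\zeta\perp\one,u$. Then $\alpha=\|e^*\|^2/\|\bar u\|^2$ and $\|\zeta\|^2=(1-\alpha)\|e^*\|^2$. Here $\alpha\le\sigma_*^2\sigma^2\{1+o_P(1)\}$, and $\sigma_*^2\sigma^2$ is bounded away from one.

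We have $z=\sigma_*u+\sigma_*\sigma\xi$, with $\xi$ standard Gaussian and independent of $(u,W)$. Given $u$, the law of $X$ is therefore invariant under rotations of $\RR^n$ that fix $\one$ and $u$. So the direction of $\zeta$ is uniform in $\{\one,u\}^\perp$. Let $Q$ be the projection onto this space. On an enlarged probability space,
\[
\zeta=\tau Qg=\tau g+O_P(\sigma),
\]
where $g\sim\N_n(0,I)$ is independent of $u$, and $c\sigma\le\tau\le C\sigma$ with high probability.

\emph{Step 3: the residuals agree.} Optimality gives $\inn eq\ge0$, and $(I-P)q=\lambda e^*-e$. Hence
\[
\|\lambda e^*-e\|^2\le\lambda\inn{e^*}q=\lambda\alpha\inn{u-a}q+\lambda\inn\zeta q .
\]
The first term on the right is $o_P(n\sigma^2)$, by Step 1 and Lemma~\ref{lem:signal}. For the second, take $y^\circ$ and $\TT$ from the proof of Lemma~\ref{lem:d}(b). Both are functions of $u$. Put $u^\circ=\sigma_*y^\circ$, so that $\|u^\circ-u\|\le\sigma\sqrt n$. The vector $\hat v-\lambda\bar u^\circ$ lies in $\TT$ and is $O_P(\sigma\sqrt n)$. Since $\zeta\perp\one,u$,
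\begin{align*}
\inn\zeta q&=\inn{-\zeta}{\hat v-\lambda\bar u^\circ}-\lambda\inn\zeta{u^\circ-u}\\
&\le\|\Pi_\TT(-\zeta)\|\,O_P(\sigma\sqrt n)+\lambda\tau|\inn g{Q(u^\circ-u)}| .
\end{align*}
By \eqref{eq:cone} and Step 2, $\|\Pi_\TT(-\zeta)\|=o_P(\sigma\sqrt n)$. The last term is $O_P(\sigma^2\sqrt n)$. This proves $e-e^*=o_P(\sigma\sqrt n)$.

\emph{Step 4: there are few level sets.} Step 3 gives $\mu=\alpha\{1+o_P(1)\}$, so
\[
e-\mu a=\zeta+(e-e^*)+(\alpha\bar u-\mu a)=\tau g+o_P(\sigma\sqrt n).
\]
By Lemma~\ref{lem:kkt}, the left side is orthogonal to $\LL$. For a set $B$ of indices write $g_B=|B|^{-1/2}\sum_{i\in B}g_i$. Summing over the level sets of $\hat v$, we obtain $\sum_Bg_B^2=\|\Pi_\LL g\|^2=o_P(n)$.

Fix an integer $J$. Let $Z$ count all sets $B$ of at most $J$ consecutive ranks with $|g_B|\le J^{-2}$. As $g$ is independent of the ranks, $\E Z\le nJ\cdot J^{-2}=n/J$. At most $n/J$ level sets have more than $J$ elements. Therefore
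\[
k\le n/J+Z+J^4\|\Pi_\LL g\|^2 .
\]
Letting $n\to\infty$ and then $J\to\infty$ gives $k=o_P(n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
Given $X$, the probability of each ranking is positive and smooth in $\theta$. Its score is the conditional expectation of the raw score $\inn w\varepsilon/\sigma$, where now $w=X\,d\beta_0/d\theta$. This $w$ is standard Gaussian and independent of $(z,\varepsilon)$, and $\E[\varepsilon\mid X,R]=\E[\varepsilon\mid z,R]$. By exchangeability,
\[
I_n=\sigma^{-2}\,\E\big\|\E[\varepsilon\mid z,R]\big\|^2=n\sigma^{-2}\,\E\big(\E[\varepsilon_1\mid z,R]\big)^2,
\]
which does not depend on $\theta$.

Let $\rho=\min_{j\ge2}|y_j-z_1|/\sigma$, which is independent of $\varepsilon_1$. Reveal $z$, $\varepsilon_2,\dots,\varepsilon_n$ and $\varepsilon_11\{|\varepsilon_1|\ge\rho\}$. These determine the ranks, because if $|\varepsilon_1|<\rho$ then $y_1$ and $z_1$ lie on the same side of every other $y_j$. By symmetry, the conditional mean of $\varepsilon_1$ given the revealed variables is $\varepsilon_11\{|\varepsilon_1|\ge\rho\}$. Jensen's inequality gives
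\[
\sigma^2I_n/n\le\E[\varepsilon_1^2;\ |\varepsilon_1|\ge\rho].
\]
The $y_j$, $j\ge2$, are independent of each other and of $z_1$, with density at most $(2\pi)^{-1/2}$. So $\p[\rho>x]\ge(1-\sqrt{2/\pi}\,\sigma x)_+^{n-1}$, which proves the first inequality. The second follows from Bernoulli's inequality and $\E|\varepsilon_1|^3=2\sqrt{2/\pi}$.
\end{proof}

\end{document}
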